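# Multi-reference alignment below the Nyquist frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-reference alignment, a periodic signal of band limit $s$ is observed $n$ times on $L$ equispaced pixels, after random shifts and in Gaussian noise of level $\sigma\ge1$. Bandeira, Rigollet and Weed found the minimax rate $\sigma^{2s-1}/\sqrt n$ under the Nyquist condition $L>2s$. We study how far this condition can be relaxed when the law of the shifts is unknown and bounded below by a multiple of the uniform law. Their rate fails for every odd $L$ with $3\le L<2s$. If $L\ge3$ divides $2s-1$, in particular if $L=2s-1$, the minimax rate is exactly $\sigma^{4s-1}/\sqrt n$. This is the worst case: for every $L\ge3$, the same rate is achieved from two adjacent pixels. We assume that the signal is bounded, that its nonzero Fourier coefficients are bounded below, that its fundamental frequency is less than $L/2$, and that it has no cusp. The last two conditions are automatic when $L>2s$, and neither can be dropped in general. For uniform shifts, moments up to order $4s$ identify such a signal among all band-limited signals with fundamental frequency below $L/2$. Order $4s-1$ does not suffice when $L<2s$ is coprime to $s$.

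## 1. Introduction

A detector has finitely many pixels, and the object in front of it may have finer detail than they resolve. When the object is recorded many times in unknown positions, as in cryo-electron microscopy, the displacements have two effects. They prevent us from averaging the noise away, but they also move the fine detail across the grid.

Bandeira, Rigollet and Weed [BRW17] determined the cost of the first effect for periodic signals, assuming a grid fine enough to resolve the signal. This paper asks how far that assumption can be weakened.

### 1.1 The phase shift model

A *signal* of degree at most $s$ is a real trigonometric polynomial
$$f(z)=\sum_{|k|\le s}\hat f_kz^k,\qquad \hat f_{-k}=\overline{\hat f_k},\qquad z=e^{it}.$$
Fix $L\ge3$, let $\omega=e^{2\pi i/L}$, and write $X_f(z)=(f(\omega^jz))_{j=0}^{L-1}$ for the pixel values after a shift by $z$. We observe
$$Y_i=X_f(z_i)+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
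where $z_i\sim\mu$ and $\xi_i\sim\mathcal N(0,I_L)$ are all independent and $\sigma$ is known. The loss is
$$\rho(g,f)=\min_{|\zeta|=1}\|g-f(\zeta\,\cdot)\|,\qquad \|f\|^2=\sum_k|\hat f_k|^2.$$

If $L>2s$, shifts act on $\mathbb R^L$ by orthogonal matrices. The statistician can then apply a further uniform shift to each observation, so the uniform law is least favorable. Using this reduction, [BRW17, Theorems 1 and 2] obtain the minimax rate $\sigma^{2s-1}/\sqrt n$ for $s\ge2$, up to a remainder $C_\sigma\log n/n$.

If $L<2s$, a general shift no longer acts on the data and the reduction is unavailable. We therefore keep $\mu$ unknown. Some spread is needed, since a point mass reveals only $L$ values of $f$. We fix $\varepsilon\in(0,1)$ and assume that $\mu$ lies in the set $\mathcal U$ of probability measures that dominate $\varepsilon$ times the uniform measure.

### 1.2 Prior work: generic and noiseless recovery

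Above the Nyquist frequency, signals with full Fourier support can be estimated at rate $\sigma^3/\sqrt n$ [PWB+19, DFZ22]. In the fully sampled discrete model, an aperiodic law of shifts makes the problem easier still [ABL+19].

The closest statistical work on undersampling is [BJL+20]. It treats generic signals under uniform discrete shifts, using third moments and a number of pixels of the order of the square root of the signal length. The projected models of [BKBE26, WW26] likewise concern generic signals. Abbe, Pereira and Singer [APS18] allow both a projection and an unknown law on the group. They relate the sample complexity to the number of moments needed to identify the signal, but do not compute that number for (1.1).

For noiseless data, Rupniewski [Rup20a, Rup20b] showed that the law of a uniformly shifted train of samples determines a periodic signal. He assumes that the train traces a regular curve without self-intersections and that the spacing is less than half the period. Our Assumption 3 is this spacing condition. The curves that give our lower bounds do intersect themselves.

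To our knowledge, no minimax rate for (1.1) was known below the Nyquist frequency.

### 1.3 The algebraic curve approach

As $z$ goes around the circle, two adjacent pixels trace the curve
$$F_f(z)=(f(z),f(\omega z)),$$
a delay map in the sense of Takens [Tak81]. We show that this curve determines $f$ up to a shift whenever the fundamental frequency is below $L/2$. The curve has an equation $P_f=0$ of degree at most $2s$. A moment of order at most $4s$, the mean of $P_f^2$, therefore detects whether a distribution lives on it. Integrating a squared vanishing polynomial is a familiar device for finite mixtures [Lin89, WY20]. We save one order because all curves of the maximal degree have the same leading form.

For the lower bound, we choose two frequencies that alias to each other, so that $X_f$ traces a plane rose. A small rotation of the rose changes the signal. We show that a small change in $\mu$ can hide the direction of this rotation from many moments, up to order $4s-2$ in the extreme case.

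### 1.4 Organization of the paper

Section 2 states the results. Section 3 studies the curve $F_f$. Sections 4 and 5 prove the upper and lower bounds. Appendix A contains a divergence bound, and Appendix B treats uniform shifts and cusps.

### 1.5 Notation

We regard signals as Laurent polynomials on $\mathbb C^*=\mathbb C\setminus\{0\}$, and write $\mathcal V_s$ for the space of those of degree at most $s$. A prime denotes $d/dt=iz\,d/dz$. The *support* of $f$ is $\{k\ge1:\hat f_k\ne0\}$. Its greatest common divisor $d(f)$ is the *fundamental frequency*. Integrals with no measure indicated are taken against the uniform probability measure on the circle.

For a polynomial $\Phi(x,y)$, $\|\Phi\|$ is the Euclidean norm of its coefficients. The letter $D$ denotes Kullback–Leibler divergence. Positive constants $c,C$ may depend on $s,L,\varepsilon$ and the constants $c_0,c_1$ below, but never on $n$ or $\sigma$.

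## 2. Main results

Throughout, $s\ge2$, $L\ge3$ and $\sigma\ge1$. Fix $c_1\ge2c_0>0$. We consider nonconstant $f\in\mathcal V_s$ under the following conditions.

**Assumption 1.** $\|f\|\le c_1$.

**Assumption 2.** $|\hat f_k|\ge c_0$ for every $k$ in the support of $f$.

**Assumption 3.** $d(f)<L/2$.

**Assumption 4 (no cusp).** $\|X_f'(z)\|\ge c_0$ for all $z\in\mathbb C^*$.

Let $\mathcal T_s$ be the class defined by Assumptions 1–3, and let $\mathcal T_s^\circ$ be the subclass that also satisfies Assumption 4. Both are compact and invariant under shifts, and the support is locally constant on them.

The first two assumptions are those of [BRW17]. The other two are automatic when $L>2s$, since then $d(f)\le s$ and $\|X_f'(z)\|^2=L\sum_kk^2|\hat f_k|^2|z|^{2k}$. Assumption 3 holds for every $L\ge3$ if $f$ has no proper period.

Define the minimax risk
$$\mathcal R_n(\mathcal K)=\inf_{T_n}\ \sup_{f\in\mathcal K,\ \mu\in\mathcal U}\mathbb E\,\rho(T_n,f).$$

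**Theorem 1.** *Let $p\le s$, and let $M$ be a positive multiple of $L$ with $M<2p$ and $\gcd(p,M)=1$. Then*
$$\mathcal R_n(\mathcal T_s^\circ)\ge c\Big(\frac{\sigma^{2p+M}}{\sqrt n}\wedge1\Big).$$

**Theorem 2.** *There is an estimator $\tilde f_n$, using only the first two pixels of each observation, such that*
$$\sup_{f\in\mathcal T_s^\circ,\ \mu\in\mathcal U}\mathbb E\,\rho(\tilde f_n,f)\le C\Big(\frac{\sigma^{4s-1}}{\sqrt n}\wedge1\Big).$$
*Its maximal risk over the larger class $\mathcal T_s$ tends to zero whenever $n/\sigma^{8s-2}\to\infty$.*

**Corollary 3.** *Let $L$ be odd with $3\le L<2s$.*

*(a) If $L$ divides $2s-1$, then*
$$\mathcal R_n(\mathcal T_s^\circ)\asymp\frac{\sigma^{4s-1}}{\sqrt n}\wedge1.$$

*(b) In every case, Theorem 1 applies with $2p+M\ge\max\{2s+1,\ 4s-4L+3\}$.*

Thus, among odd $L\ge3$, the Nyquist condition is necessary for the rate of [BRW17]. Passing from $2s+1$ pixels to $2s-1$ raises the sample complexity from $\sigma^{4s-2}$ to $\sigma^{8s-2}$. Removing more pixels, down to three, never raises the exponent beyond this. For $s=2$, the rate is $\sigma^3/\sqrt n$ with five pixels and $\sigma^7/\sqrt n$ with three.

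The next result concerns shifts that are known to be uniform.

**Theorem 4.** *Suppose that $\mu$ is uniform.*

*(a) Some estimator has risk at most $C\sigma^{4s}/\sqrt n$ on all of $\mathcal T_s$.*

*(b) Let $f\in\mathcal T_s$, and let $g$ be a nonconstant signal of any degree with $d(g)<L/2$. If the moments of $X_f$ and $X_g$ agree up to order $4s$, then $g$ is a shift of $f$.*

*(c) If $L<2s$ and $\gcd(s,L)=1$, the order $4s$ in (b) is optimal. There are $f\in\mathcal T_s^\circ$ and a signal $g$ of degree greater than $s$, with $d(g)=1$, whose moments agree up to order $4s-1$. Any test between them with both error probabilities at most $1/5$ needs $n\ge c\sigma^{8s}$.*

Assumption 3 cannot be omitted. Under uniform shifts, $\cos kt$ and $\cos(L-k)t$ generate the same distribution. With unknown $\mu$, Assumption 4 cannot be omitted from the $n^{-1/2}$ bound either.

**Proposition 5.** *If $s>L$, $c_0\le1/(2L+2)$ and $c_1\ge3$, then $\mathcal R_n(\mathcal T_s)\ge c\big((\sigma^2/n)^{1/4}\wedge1\big)$.*

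Two exponents remain undetermined. When an odd $L<2s$ does not divide $2s-1$, our exponents may differ, by at most $4L-4$. When $\mu$ is known to be uniform and the degree is known to be at most $s$, we have only the upper bounds above: Theorem 1 uses nonuniform laws, and Theorem 4(c) uses an alternative of higher degree. Our constants come from compactness, and we make no claim about computation.

## 3. The curve traced by two pixels

We first show that two samples determine the shift for all but finitely many shifts. The proof leads to a functional equation of the kind classified by Pakovich [Pak13]. The case we need has a direct solution.

**Proposition 6.** *Let $f$ be a nonconstant signal with $d(f)=1$, and let $|\lambda|=1$ with $\lambda^2\ne1$. Then $f(z)$ and $f(\lambda z)$ generate the field $\mathbb C(z)$.*

*Proof.* By Lüroth's theorem, the field they generate is $\mathbb C(w)$ for some rational function $w$. Write $f(z)=A(w(z))$ and $f(\lambda z)=B(w(z))$. The preimage under $w$ of the poles of $A$ is exactly $\{0,\infty\}$, and the same holds for $B$.

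Suppose that $w(0)\ne w(\infty)$. After a Möbius transformation, $w(0)=0$ and $w(\infty)=\infty$. Then $w$ has no other zeros or poles, so it is a multiple of $z^e$ for some $e\ge1$. Since $d(f)=1$, we get $e=1$, as claimed.

It remains to exclude $w(0)=w(\infty)$. We may take this common value to be $\infty$. Then $w$ is a Laurent polynomial, which we may assume has no constant term, and $A,B$ are polynomials. Comparing pole orders shows that $A$ and $B$ have the same degree $m$, and that $w$ has a pole of the same order $e$ at $0$ and at $\infty$. Let $J\subset[-e,e]$ be the set of exponents occurring in $w$.

For large $|x|$, each of $A(x)$ and $B(x)$ has a holomorphic $m$th root of the form $\alpha_1x+\alpha_0+O(1/x)$ with $\alpha_1\neq0$. Taking roots in $A(w(\lambda z))=B(w(z))$ gives
$$w(\lambda z)=a\,w(z)+b+O(|z|^{-e})\qquad(z\to\infty)$$
for some constants $a,b$. Comparing coefficients, and repeating the argument at $z=0$, we obtain
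$$\lambda^j=\lambda^e\quad(j\in J,\ j>-e),\qquad \lambda^j=\lambda^{-e}\quad(j\in J,\ j<e).$$

If $J$ contains some $j$ with $|j|<e$, then $\lambda^e=\lambda^{-e}$. Hence $w(\lambda z)=\pm w(z)$, and so $f(\lambda^2z)=f(z)$.

Otherwise $J=\{-e,e\}$, and $d(f)=1$ forces $e=1$. Then $w$ is invariant under $z\mapsto\tau/z$ for some $\tau\ne0$. So are $f(z)$ and $f(\lambda z)$, whence
$$f(\lambda z)=f(\lambda\tau/z)=f(z/\lambda).$$

In both cases $f(\lambda^2z)=f(z)$. Since $d(f)=1$, this gives $\lambda^2=1$, a contradiction. ∎

For the rest of this section, $f$ is nonconstant with $d=d(f)<L/2$. Write
$$f(z)=f_0(z^d),\qquad\lambda=\omega^d,\qquad k=\deg f_0.$$
Then $d(f_0)=1$ and $\lambda^2\ne1$, and $F_f(z)=(f_0(u),f_0(\lambda u))$ with $u=z^d$. That trigonometric curves are algebraic is well known; see [KY19]. We need the exact degree and leading form.

**Lemma 7.** *The polynomials $\Phi$ with $\Phi(F_f)\equiv0$ are the multiples of an irreducible real polynomial $P_f$ of degree $2k$, whose leading form can be normalized to*
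$$(y-\omega^{\deg f}x)^k\,(y-\omega^{-\deg f}x)^k.$$
*In particular, this form depends only on the support of $f$.*

*Proof.* By Proposition 6, the map $u\mapsto[f_0(u):f_0(\lambda u):1]$ is birational from $\mathbb P^1$ onto an irreducible plane curve. It is therefore the normalization of that curve. The line at infinity pulls back to the points $u=\infty$ and $u=0$, each with multiplicity $k$. Their images are $[1:\lambda^k:0]$ and $[1:\lambda^{-k}:0]$.

The curve thus meets the line at infinity in these two points with multiplicity $k$ each, the multiplicities adding if the points coincide. Since $\lambda^k=\omega^{\deg f}$, this gives the degree and the leading form.

Finally, $F_f$ is real on the unit circle. Conjugating the coefficients of $P_f$ therefore gives an equation for the same curve with the same leading form, so $P_f$ is real. ∎

**Lemma 8.** *Let $g$ be a nonconstant signal of any degree with $d(g)<L/2$. If $P_f(F_g)\equiv0$, then $g$ is a shift of $f$.*

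*Proof.* Composing $F_g$ with the inverse of the birational parametrization gives a nonconstant rational function $\varphi$ with
$$g(z)=f_0(\varphi(z)),\qquad g(\omega z)=f_0(\lambda\varphi(z)).$$
Since $g$ has no pole in $\mathbb C^*$, the function $\varphi$ has no zero or pole there. Hence $\varphi(z)=\zeta z^e$ with $e\ne0$. The two extreme coefficients of $g$ have equal modulus, so $|\zeta|=1$.

The second identity now reads $f_0(\omega^e\varphi)=f_0(\omega^d\varphi)$. As $d(f_0)=1$, it implies $e\equiv d\pmod L$. Both $|e|=d(g)$ and $d$ are less than $L/2$, so $e=d$. ∎

## 4. Minimax upper bounds

### 4.1 Stability of the moments

Define
$$\mathbf m(f,\mu)=\Big(\int f(z)^af(\omega z)^b\,d\mu(z)\Big)_{a+b\le4s-1}.$$
This map is continuous on $\mathcal T_s\times\mathcal U$, which is compact when $\mathcal U$ carries the weak topology.

**Proposition 9.** *Let $f,g\in\mathcal T_s$ and $\mu,\nu\in\mathcal U$, and put $\Delta=\|\mathbf m(f,\mu)-\mathbf m(g,\nu)\|$.*

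*(a) If $\Delta=0$, then $\rho(g,f)=0$.*

*(b) If $f\in\mathcal T_s^\circ$, then $\rho(g,f)\le C\Delta$.*

*Proof.* (a) By symmetry, assume $\deg P_f\le\deg P_g$. Put
$$\Phi=\begin{cases}P_f^2&\text{if }\deg P_f<2s,\\ P_f\,(P_f-P_g)&\text{if }\deg P_f=2s.\end{cases}$$
In the second case both signals have degree $s$ and fundamental frequency $1$, so the leading forms of $P_f$ and $P_g$ cancel by Lemma 7. In both cases $\deg\Phi\le4s-1$, $\Phi(F_f)=0$ and $\Phi(F_g)=P_f(F_g)^2$. Therefore
$$0=\int\Phi(F_g)\,d\nu\ge\varepsilon\|P_f(F_g)\|^2,$$
and Lemma 8 applies.

(b) Suppose the claim fails. Then there are $f_N\in\mathcal T_s^\circ$, $g_N\in\mathcal T_s$ and $\mu_N,\nu_N\in\mathcal U$ with $\rho_N=\rho(g_N,f_N)>0$ and $\Delta_N/\rho_N\to0$. Shift $g_N$, and shift $\nu_N$ in the opposite direction, so that $\rho_N=\|g_N-f_N\|$. Optimality of this alignment gives $g_N-f_N\perp f_N'$.

Pass to a subsequence along which the signals, the measures and $h_N=(g_N-f_N)/\rho_N$ all converge. By (a), $\rho_N\to0$, so $f_N$ and $g_N$ have a common limit $f\in\mathcal T_s^\circ$. For large $N$, all three signals have the same support. The limit $h$ of $h_N$ therefore satisfies
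$$\|h\|=1,\qquad h\perp f',\qquad \operatorname{supp}h\subset\operatorname{supp}f.\tag{4.1}$$

Let $2k=\deg P_f$. For large $N$, the polynomials $P_f,P_{f_N},P_{g_N}$ have the same leading form, so their differences have degree less than $2k$. The map $\Phi\mapsto\Phi(F_f)$ is injective on polynomials of degree less than $2k$. By continuity,
$$\|\Phi\|\le C\|\Phi(F_g)\|\qquad\text{for }\deg\Phi<2k\text{ and all }g\in\mathcal V_s\text{ near }f.\tag{4.2}$$
Taking $\Phi=P_f-P_{f_N}$ and $g=f_N$ gives $\|P_f-P_{f_N}\|\le C\|P_f(F_{f_N})\|\to0$.

Now integrate $P_{f_N}(P_{f_N}-P_{g_N})$, which has degree at most $4s-1$, under the two hypotheses. Together with (4.2) for $g=g_N$, this gives
$$\varepsilon\|P_{f_N}(F_{g_N})\|^2\le C\Delta_N\|P_{f_N}-P_{g_N}\|\le C\Delta_N\|P_{f_N}(F_{g_N})\|.$$
Hence $\|P_{f_N}(F_{g_N})\|=o(\rho_N)$. On the other hand, Taylor's formula gives
$$P_{f_N}(F_{g_N})=\rho_N\nabla P_{f_N}(F_{f_N})\cdot F_{h_N}+O(\rho_N^2).$$
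In the limit, $\nabla P_f(F_f)\cdot F_h\equiv0$.

Differentiating $P_f(F_f)\equiv0$ also gives $\nabla P_f(F_f)\cdot F_f'\equiv0$. The vector $\nabla P_f(F_f)$ is not identically zero, because $P_f$ has minimal degree. Thus $F_h$ and $F_f'$ are parallel, which means that the rational function $v=h/f'$ satisfies
$$v(\omega z)=v(z).\tag{4.3}$$

We have not yet used Assumption 4. It says that for each $z\in\mathbb C^*$, some $f'(\omega^jz)$ is nonzero. By (4.3), $v$ has no pole in $\mathbb C^*$. It has none at $0$ or $\infty$ either, because $\deg h\le\deg f$. So $v$ is constant, contradicting (4.1). ∎

### 4.2 Proof of Theorem 2

Let $H_a$ be the monic Hermite polynomials, so that $\mathbb EH_a(x+Z)=x^a$ for $Z\sim\mathcal N(0,1)$. Put
$$\widehat{\mathbf m}_{a,b}=\frac1n\sum_{i=1}^n\sigma^{a+b}H_a(Y_{i,0}/\sigma)\,H_b(Y_{i,1}/\sigma),\qquad a+b\le4s-1.$$
This is unbiased for $\mathbf m(f,\mu)$. Since $f$ is bounded and $\sigma\ge1$, each summand has second moment at most $C\sigma^{2(a+b)}$.

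Let $(\tilde f_n,\tilde\mu_n)$ be a measurable minimizer of $\|\mathbf m(g,\nu)-\widehat{\mathbf m}\|$ over $\mathcal T_s\times\mathcal U$. Then
$$\mathbb E\|\mathbf m(\tilde f_n,\tilde\mu_n)-\mathbf m(f,\mu)\|\le2\,\mathbb E\|\widehat{\mathbf m}-\mathbf m(f,\mu)\|\le C\frac{\sigma^{4s-1}}{\sqrt n}.$$
The first claim follows from Proposition 9(b) and the bound $\rho\le2c_1$.

For the second, fix $\eta>0$. By Proposition 9(a) and compactness, there is $\eta'>0$ such that $\rho(g,f)\ge\eta$ implies $\Delta\ge\eta'$ on $\mathcal T_s\times\mathcal U$. By Markov's inequality, the risk is at most $\eta+C\sigma^{4s-1}/(\eta'\sqrt n)$. ∎

## 5. Minimax lower bounds

We use Le Cam's method in the following form [Tsy09, Chapter 2]. If two hypotheses satisfy $nD\le1/2$, every test errs with probability at least $1/4$ under one of them. If their signals are at distance $\eta$, the minimax risk is therefore at least $\eta/8$.

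### 5.1 Moment matching

Let $p,M$ be as in Theorem 1 and put $q=p-M$. Then $0<|q|<p$ and $\gcd(p,q)=1$. Define
$$W_\delta(z)=e^{i\delta}(z^p+z^q),\qquad f_\delta(z)=c_0\big(W_\delta(z)+W_{-\delta}(1/z)\big).\tag{5.1}$$
Because $L$ divides $M$, we have $W_\delta(\omega z)=\omega^pW_\delta(z)$. On the unit circle, therefore,
$$X_{f_\delta}(z)=\big(2c_0\operatorname{Re}(\omega^{pj}W_\delta(z))\big)_{j=0}^{L-1}.\tag{5.2}$$
Thus $X_{f_\delta}$ is the image of $W_\delta$ under a real-linear map that does not depend on $\delta$.

Assumptions 1–3 clearly hold for $f_\delta$. To check Assumption 4, note that $(\omega^{pj})_j$ and $(\omega^{-pj})_j$ are orthogonal, since $L\ge3$ is coprime to $p$. For $z\in\mathbb C^*$ this gives
$$\|X_{f_\delta}'(z)\|^2=c_0^2L\big(|pz^p+qz^q|^2+|pz^{-p}+qz^{-q}|^2\big).$$
The first modulus is at least $1$ when $|z|\ge1$, and the second is at least $1$ when $|z|\le1$. Hence $f_\delta\in\mathcal T_s^\circ$.

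**Proposition 10.** *For all sufficiently small $\delta>0$, there are $\mu_+,\mu_-\in\mathcal U$, with densities $1+O(\delta)$ uniformly on the circle, such that $X_{f_\delta}$ under $\mu_+$ and $X_{f_{-\delta}}$ under $\mu_-$ have the same moments of every order less than $2p+M$. Both have mean zero.*

*Proof.* We take $\mu_-$ to be the image of $\mu_+$ under $z\mapsto\bar z$. Since $W_{-\delta}(\bar z)=\overline{W_\delta(z)}$, it suffices by (5.2) to make
$$\int W_\delta^a\,\overline{W_\delta}^{\,b}\,d\mu_+$$
real whenever $a+b<2p+M$.

We choose the density of $\mu_+$ to be a function of $u=z^M$. Then $\mu_+$ is invariant under the $M$th roots of unity. Since $\gcd(p,M)=1$, the integral vanishes unless $M$ divides $a-b$. In particular the means vanish.

The integral is real when $a=b$, and exchanging $a$ with $b$ conjugates it. It remains to treat $a-b=jM$ with $j\ge1$. Set
$$U=W_0^M=u^p(1+u^{-1})^M,\qquad r=|W_0|^2=2+u+u^{-1},$$
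and
$$\psi^\delta_{j,b}=r^b\operatorname{Im}\big(e^{ijM\delta}U^j\big).$$
We need $\int\psi^\delta_{j,b}\,d\mu_+=0$ for all indices in
$$I=\{(j,b):j\ge1,\ b\ge0,\ jM+2b<2p+M\}.$$

The key point is that the functions $\psi^0_{j,b}$, $(j,b)\in I$, are linearly independent. The Laurent polynomial $U$ has real coefficients, and its exponents in $u$ run from $q>-p$ to $p$. So $\psi^0_{j,b}$ is a sine polynomial in $\arg u$ of degree exactly $jp+b$. Every index in $I$ has $0\le b<p$, so these degrees are distinct.

We look for a density $1+\sum_{\beta\in I}\gamma_\beta\psi^0_\beta$. Sine polynomials integrate to zero, so this has total mass one. The conditions become
$$\sum_{\beta\in I}\Big(\int\psi^\delta_\alpha\psi^0_\beta\Big)\gamma_\beta=-\int\psi^\delta_\alpha,\qquad\alpha\in I.$$
At $\delta=0$, the matrix is an invertible Gram matrix and the right side vanishes. Both depend smoothly on $\delta$. For small $\delta$ there is therefore a solution $\gamma=O(\delta)$, and the resulting density is at least $\varepsilon$. ∎

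### 5.2 Proof of Theorem 1

Put $\kappa=2p+M$, and let $\Delta_m$ be the difference between the $m$th moment tensors of the two hypotheses in Proposition 10. Then $\Delta_m=0$ for $m<\kappa$.

The maps $X_{f_{\pm\delta}}$ are bounded on the circle and differ by $O(\delta)$ there. The two densities also differ by $O(\delta)$. Hence $\|\Delta_m\|\le C^m\delta$ for all $m\ge1$, and Lemma A.1 gives
$$D\le C\delta^2\sum_{m\ge\kappa}\frac{C^{2m}}{\sigma^{2m}m!}\le C\frac{\delta^2}{\sigma^{2\kappa}}.$$

Next we bound the distance between the signals. Write $\rho(f_\delta,f_{-\delta})=c_0\eta$. Then some $|\zeta|=1$ satisfies
$$|e^{2i\delta}-\zeta^p|\le\eta,\qquad|e^{2i\delta}-\zeta^q|\le\eta.$$
Comparing both $e^{2iq\delta}$ and $e^{2ip\delta}$ with $\zeta^{pq}$ gives $|e^{2iM\delta}-1|\le(p+|q|)\eta$. Thus $\rho(f_\delta,f_{-\delta})\ge c\delta$ for small $\delta$.

Take $\delta$ to be a sufficiently small constant times $\sigma^\kappa/\sqrt n\wedge1$. Then $nD\le1/2$, and Le Cam's bound finishes the proof. ∎

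### 5.3 Proof of Corollary 3

Let $M$ be the largest odd multiple of $L$ that is at most $2s-1$, and let $p=(M+1)/2$. This pair is admissible in Theorem 1. Since $M\ge2s-2L+1$, we have
$$2p+M=2M+1\ge4s-4L+3.$$
If $L$ divides $2s-1$, then $2p+M=4s-1$, and Theorem 2 gives (a).

For the other bound in (b), take $M=L$. The integers congruent to $1$ or $(L+1)/2$ modulo $L$ are coprime to $L$, and consecutive ones differ by at most $(L+1)/2$. Let $p$ be the largest of them not exceeding $s$. Then $p\ge(L+1)/2$, so the pair is admissible. Also $p\ge s-(L-1)/2$, so $2p+L\ge2s+1$. ∎

## Appendix A. Divergence and moment tensors

The following bound is the computation in [BRW17, Appendix A], which follows Cai and Low [CL11]. We include the proof because our mixing measures are not uniform on a group orbit.

**Lemma A.1.** *Let $X,\tilde X$ be random vectors of norm at most $A$ with $\mathbb E\tilde X=0$, and put $\Delta_m=\mathbb EX^{\otimes m}-\mathbb E\tilde X^{\otimes m}$. For independent standard Gaussian $\xi$,*
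$$D(X+\sigma\xi\,\|\,\tilde X+\sigma\xi)\le e^{A^2/2\sigma^2}\sum_{m\ge1}\frac{\|\Delta_m\|^2}{\sigma^{2m}m!}.$$

*Proof.* The density of $X+\sigma\xi$ with respect to $\gamma=\mathcal N(0,\sigma^2I)$ is $\Lambda=\mathbb E\,\ell_X$, where
$$\ell_x(y)=\exp\big(\langle y,x\rangle/\sigma^2-\|x\|^2/2\sigma^2\big).$$
Define $\tilde\Lambda$ likewise. Jensen's inequality gives $\tilde\Lambda\ge e^{-A^2/2\sigma^2}$. Bounding $D$ by the $\chi^2$ divergence, we get
$$D\le e^{A^2/2\sigma^2}\int(\Lambda-\tilde\Lambda)^2\,d\gamma.$$
Now use $\int\ell_x\ell_{\tilde x}\,d\gamma=e^{\langle x,\tilde x\rangle/\sigma^2}$ and expand the exponential. ∎

## Appendix B. Supplemental results

### B.1 Proof of Theorem 4

**Part (a).** Use the estimator of Section 4.2 with uniform $\mu$ and moments up to order $4s$. It suffices to prove the corresponding version of Proposition 9(b) on all of $\mathcal T_s$.

Follow that proof as far as (4.3). Since both laws are now uniform, $\Delta_N/\rho_N\to0$ also gives
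$$0=\int\nabla\Phi(F)\cdot F_h=\int v\,(\Phi(F))'\qquad\text{for }\deg\Phi\le4s,\tag{B.1}$$
where $F=F_f$. We must show that $v$ is constant. By (4.1), we may pass to the variable $z^{d(f)}$. So assume that $F$ is birational onto its image and that $\deg f=k$. Write $P=P_f$.

Fix $K\in\mathcal V_k$. For every $\delta$, the curve $F+\delta(K,0)$ has degree at most $2k$. Evaluation on this curve therefore has a nonzero kernel among polynomials of degree at most $2k$. At $\delta=0$ the kernel is spanned by $P$. For small $\delta$ it is thus one-dimensional and spanned by a smooth family $P_\delta$ with $P_0=P$. Differentiating $P_\delta(F+\delta(K,0))=0$ shows that $P_x(F)K$ is a polynomial in $F$ of degree at most $2k$.

Apply this with $K=h,h',f',f''$. It follows that
$$\psi=P_x(F)^2(h'f'-hf'')=P_x(F)^2(f')^2v'$$
is a polynomial in $F$ of degree at most $4k$. By (B.1), $\int v\psi'=0$.

The product $v\psi$ has no pole on the circle. To see this, let $z_0$ be a pole of $v$ of order $j$. Then $f'$ vanishes there to order at least $j$, so $(f')^2vv'$ has at most a simple pole. Moreover $F_h=vF'$ forces $F'(z_0)=0$. The normalization is an isomorphism over smooth points, so $F(z_0)$ is singular and $P_x(F(z_0))=0$. This cancels the pole.

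We may therefore integrate by parts:
$$0=\int v'\psi=\int\big(P_x(F)f'v'\big)^2.$$
Since $f$ is nonconstant, $P$ depends on $x$, and so $P_x(F)\not\equiv0$. Hence $v$ is constant.

**Part (b).** The polynomial $P_f^2$ has degree at most $4s$, so $\int P_f(F_g)^2=0$. Apply Lemma 8.

**Part (c).** Take $\delta=0$, $p=s$ and $M=L$ in (5.1), and call the resulting functions $W$ and $f$. By (5.2), $F_f$ is an invertible real-linear image of $W$. By Lemma 7, the curve traced by $W$ in $\mathbb C=\mathbb R^2$ has an irreducible equation $P$ of degree $2s$.

Let $1,b_1,\dots,b_N$ be a basis for the real polynomials on $\mathbb R^2$ of degree at most $4s-1$ that are invariant under multiplication by $\omega$. Put $\mathbf b=(b_1,\dots,b_N)$ and $m^*=\int\mathbf b(W)$. If a bounded function $\Psi$ satisfies
$$\Psi(\omega z)=\omega^s\Psi(z),\tag{B.2}$$
then its law is invariant under multiplication by $\omega$, because $\gcd(s,L)=1$. Its moments up to order $4s-1$ are therefore determined by $\int\mathbf b(\Psi)$.

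We claim that $m^*$ is interior to the convex hull of $\mathbf b(\mathbb C)$. Otherwise a supporting hyperplane gives a nonzero polynomial $\Phi\ge0$, of degree at most $4s-1$, with $\int\Phi(W)=0$. Then $\Phi$ and $\nabla\Phi$ both vanish along $W$. The first fact gives $\Phi=PQ$. The second gives $Q(W)\nabla P(W)\equiv0$, so $P$ divides $Q$. Hence $\deg\Phi\ge4s$, a contradiction.

We now realize $m^*$ by another signal, using an approximation and fixed-point argument in the spirit of existence proofs for designs [SZ84]. Choose a small simplex around $m^*$ inside the convex hull, and write each vertex as a finite convex combination of values of $\mathbf b$. This yields points $x_1,\dots,x_R$, a closed ball $\mathcal B$ centered at $m^*$, and continuous probability weights $w_i$ on $\mathcal B$ such that
$$\sum_iw_i(m)\,\mathbf b(x_i)=m.$$

Split the arc $0\le t<2\pi/L$ into consecutive intervals of relative lengths $w_i(m)$. Let $\Psi_m$ equal $x_i$ on the $i$th interval, and extend it by (B.2). Then $\int\mathbf b(\Psi_m)=m$, and $m\mapsto\Psi_m$ is continuous into $L^1$.

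Let $\tilde\Psi_m$ be the Fejér mean of $\Psi_m$ of order $B$, plus $\eta(z^k+z^{k+L})$. Here $\eta>0$, $k\equiv s\pmod L$ and $k>\max(B,s)$. This function also satisfies (B.2). The Fejér means are uniformly bounded, and they converge in $L^1$ uniformly over the compact family $\{\Psi_m\}$. For large $B$ and small $\eta$, the continuous function
$$E(m)=\int\mathbf b(\tilde\Psi_m)-m$$
is therefore smaller in norm than the radius of $\mathcal B$. By Brouwer's theorem, $m\mapsto m^*-E(m)$ has a fixed point. At that point, $\int\mathbf b(\tilde\Psi_m)=m^*$.

Set $g=2c_0\operatorname{Re}\tilde\Psi_m$. By (B.2), $X_g$ is the image of $\tilde\Psi_m$ under the linear map in (5.2). So $X_g$ and $X_f$ have the same moments up to order $4s-1$. The support of $g$ contains the coprime integers $k$ and $k+L$, so $d(g)=1$ and $\deg g>s$. Finally, Lemma A.1 gives $D\le C\sigma^{-8s}$, and the testing bound follows. ∎

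### B.2 Proof of Proposition 5

We write functions in the variable $t$. Put
$$V_\delta(t)=(2+i\delta)e^{it}+\frac{e^{i(1+L)t}}{2(1+L)}+\frac{e^{i(1-L)t}}{2(1-L)},\qquad g_\delta=2\operatorname{Re}V_\delta.$$
For small $\delta>0$, both $g_0$ and $g_\delta$ lie in $\mathcal T_s$. The shift-invariant polynomial $\hat g_{L+1}\hat g_{-1}^{\,L+1}$ has nonzero derivative along this family at $\delta=0$. Hence $\rho(g_\delta,g_0)\ge c\delta$.

Since $V_0'(t)=ie^{it}(2+\cos Lt)$, we have
$$V_\delta(t)=V_0\Big(t+\frac{\delta}{2+\cos Lt}\Big)+O(\delta^2).$$
For uniform $t$, the argument of $V_0$ on the right has a law $\mu$ with density $1+O(\delta)$. So $\mu\in\mathcal U$ for small $\delta$.

The pixel vector $X_{g_\delta}$ is a fixed real-linear image of $V_\delta$. The last display thus couples the noiseless observations under $(g_\delta,\text{uniform})$ and $(g_0,\mu)$ to within $O(\delta^2)$. Convexity of the divergence gives $D\le C\delta^4/\sigma^2$. Apply Le Cam's bound with $\delta$ a small constant times $(\sigma^2/n)^{1/4}\wedge1$. ∎
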